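# On the failure of Zahorski-type theorems for semidifferentiable and lipschitzian functions of several variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Zahorski proved that the nondifferentiability sets of the lipschitzian functions of one variable are exactly the $G_{\delta\sigma}$ sets of measure zero. We show that, for real functions of several variables, no notion of smallness inherited by subsets can replace measure zero. In every Banach space of dimension at least two with a Fréchet differentiable norm, we exhibit a lipschitzian function which has everywhere a sublinear lower semiderivative in the sense of Giannessi. Its nondifferentiability set contains a $G_{\delta\sigma}$ set which is not the set of Fréchet nondifferentiability of any real function. The proof rests on a mean value theorem whose intermediate point is a differentiability point in a fixed $\sigma$-porous set. That theorem applies to the lipschitzian functions which are differentiable on a second fixed set, disjoint from the first.

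**Keywords** Semidifferentiable functions · Mean value theorem · Nondifferentiability sets · Porosity

## 1 Introduction

Giannessi [1] defined semidifferentiable functions by means of best one-sided approximations from a prescribed set $G$. Castellani and Pappalardo [2] obtained, for suitable $G$, a mean value theorem for functions which are lower $G$-semidifferentiable at every point. It is natural to ask how much nonsmoothness this hypothesis allows. Denoting by $N(f)$ the set of points where $f$ is not Fréchet differentiable, which sets have the form $N(f)$?

The model for an answer is Zahorski's theorem [3] (see also [4]). On the real line, the sets $N(f)$ with $f$ lipschitzian are exactly the $G_{\delta\sigma}$ null sets. Those with $f$ continuous are exactly the unions of a $G_\delta$ set and a $G_{\delta\sigma}$ null set. Thus only the Borel class and the size of the set matter.

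In several variables measure zero is not the right notion of size. Preiss [5] found a null set in the plane containing a differentiability point of every lipschitzian function, and Doré and Maleva [6] found a compact one. Much work has since been devoted to the sets which are *contained* in some $N(f)$ (see [7,8] and their references). For semidifferentiable functions there is a natural candidate for the right size. If a lipschitzian function on $\mathbb R^n$ has everywhere a sublinear lower semiderivative, then $N(f)$ is $\sigma$-porous by a theorem of Zajíček [9]. Conversely, every $\sigma$-porous set is contained in $N(f)$ for some lipschitzian $f$ [10].

In this paper we prove that no notion of size gives an exact description, whether for semidifferentiable, lipschitzian, continuous or arbitrary real functions. In dimension at least two we construct a lipschitzian semidifferentiable function $g$ and a $G_{\delta\sigma}$ set $M\subseteq N(g)$ such that

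*every real function which is differentiable outside $M$ is differentiable at some point of $M$.*

The sets of [5,6] are too large to lie in the nondifferentiability set of a lipschitzian function. Our set does lie in one, and the obstruction is that nondifferentiability cannot be confined to it. We know of no earlier example of this kind.

The proof uses Preiss's method of almost maximal directional derivatives [5], in the variational form of Lindenstrauss, Preiss and Tišer [11], whose quadratic penalties go back to [12]. The idea of confining the optimization to a nowhere dense set rich in segments is taken from [6]. That method needs the absence of porosity at the point it produces. The new step is to steer it to a point of porosity, by passing close only to those holes around which the function is almost affine.

We now fix the notation. Throughout, $X$ is a real Banach space of dimension at least two whose norm is Fréchet differentiable away from $0$. This covers $\mathbb R^n$ for $n\ge2$, Hilbert spaces and, after renorming, reflexive spaces and spaces with separable dual. Differentiable always means Fréchet differentiable. A set $E$ is *porous* if for each $x\in E$ there are $c>0$ and points $y\ne x$, arbitrarily close to $x$, such that the open ball $B(y,c\|y-x\|)$ misses $E$. Countable unions of porous sets are called *$\sigma$-porous*.

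**Definition 1** ([1,2]) Let $G$ be a set of positively homogeneous real functions on $X$. A function $f:X\to\mathbb R$ is *lower $G$-semidifferentiable* at $x$ if, among the $h\in G$ with

$$\liminf_{v\to0}\frac{f(x+v)-f(x)-h(v)}{\|v\|}\ge0, \tag{1}$$

there is a greatest one, the *lower $G$-semiderivative*. When $x$ is not mentioned, the property is required at every point.

A continuous linear $h$ satisfying (1) is a *Fréchet subgradient*. We denote by $\mathcal C$ the set of sublinear functions.

**Definition 2** A class $\mathcal F$ of real functions on $X$ has a *Zahorski-type description* if there are a family $\mathcal A$ of $G_\delta$ sets containing $\emptyset$, and a family $\mathcal I$ of sets closed under taking subsets, such that

$$\{N(f):f\in\mathcal F\}=\{A\cup B:\ A\in\mathcal A,\ B\in\mathcal I,\ B\text{ is }G_{\delta\sigma}\}.$$

Both parts of Zahorski's theorem have this form.

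**Example 1** Let $f$ be lipschitzian and depend on finitely many continuous linear coordinates, which is no restriction in $\mathbb R^n$. By compactness its lower Dini derivative satisfies (1), and every positively homogeneous $h$ satisfying (1) lies below it. Hence $f$ is lower $G$-semidifferentiable when $G$ consists of all positively homogeneous functions bounded on the unit ball. This set has the properties (B) and (D) required in [2].

By the Hahn–Banach theorem, $f$ is lower $\mathcal C$-semidifferentiable at $x$ exactly when it has a Fréchet subgradient at $x$. The semiderivative is then the supremum of the subgradients.

**Example 2** Fix a continuous linear surjection $\Pi:X\to\mathbb R^2$ of norm at most $1$ and a linear right inverse $\Lambda$. For $m\ge1$ put

$$d_m=3^{-m^2},\qquad \rho_m=\frac{d_m}{m},\qquad j_m(x)=\frac{\operatorname{dist}(\Pi x,\,d_m\mathbb Z^2)}{\rho_m},\qquad J(x)=\liminf_{m\to\infty}j_m(x).$$

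Notice that $2d_{m+1}\le\rho_m$ and $d_{m+1}/\rho_m\to0$. Our two sets are

$$M=\{x: 1<J(x)\le4\},\qquad Z=\{x:4<J(x)<\infty\}.$$

Since $\{J\le4\}$ is $G_\delta$ and $\{J>1\}$ is $F_\sigma$, the set $M$ is $G_{\delta\sigma}$.

For $\mu\ge3$ let $F_\mu$ be what remains of the plane after removing, for all $m\ge\mu$, the open discs of radius $\rho_m$ centred at the points of $d_m\mathbb Z^2$. It is closed and nowhere dense, and it contains $(1/2,0)$. Put

$$E_\mu=\Pi^{-1}(F_\mu)\cap\{J\le4\}.$$

If $x\in E_\mu$, then for infinitely many $m$ a removed disc of radius $\rho_m$ has its centre within $5\rho_m$ of $\Pi x$. So $E_\mu$ is a porous $G_\delta$ set, and $M\subseteq\bigcup_\mu E_\mu$ is $\sigma$-porous.

Let $\psi_\mu$ be the regularized distance from $F_\mu$ [13, Chap. VI, §2]. It is smooth outside $F_\mu$, comparable with $\operatorname{dist}(\cdot,F_\mu)$, and lipschitzian with a constant independent of $\mu$. Define

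$$g=\sum_{\mu\ge3}2^{-\mu}\,\psi_\mu\circ\Pi .$$

Each term has a Fréchet subgradient at every point, namely $0$ where it vanishes. Since the Lipschitz constants are summable, $g$ and all its subseries have subgradients everywhere. Hence $g$ is lipschitzian and lower $\mathcal C$-semidifferentiable.

If the sum of two functions with subgradients at $x$ is differentiable at $x$, then both are. At a point of $E_\mu$ the function $\psi_\mu\circ\Pi$ has a minimum, and its values over the centres of the nearby discs show that it is not differentiable. Therefore

$$M\subseteq\bigcup_{\mu\ge3}E_\mu\subseteq N(g)\subseteq\bigcup_{\mu\ge3}\Pi^{-1}(F_\mu). \tag{2}$$

All the sets in (2) are meagre.

## 2 A mean value result

We keep the notation of Example 2 and write

$$Q(y,e,t)=\frac{f(y+te)-f(y)}{t}\qquad(t\ne0).$$

Two preparations are needed. The first says that every line can be moved slightly so as to avoid the small discs and to lie almost entirely in $Z$.

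**Lemma 1** *Let $K\ge5$, let $z_n,w_n\in X$ with $(w_n)$ bounded, and let $\mu_n\to\infty$ be integers. For large $n$ there is an affine map $\ell_n:\mathbb R\to X$ such that*

- *$\|\ell_n(t)-z_n-tw_n\|\le O(\rho_{\mu_n})+o(1)|t|$, uniformly in $t$;*
- *$j_m(\ell_n(t))\ge K$ for all $t$ and all $m\ge\mu_n$;*
- *$\ell_n(t)\in Z$ for almost every $t$.*

*Proof* We omit the index $n$. Put $q=\lfloor\sqrt\mu\rfloor$ and choose $w'$, with $\|w'-w\|=O(1/q)$, such that $q\Pi w'\in\mathbb Z^2\setminus\{0\}$. Let $\xi$ be a unit normal to $\Pi w'$, and let $b$ be the length of a primitive vector of $\mathbb Z^2$ parallel to $\Pi w'$. Then $1\le b=O(\sqrt\mu)$.

The map $y\mapsto\xi\cdot y$ sends $d_m\mathbb Z^2$ onto $H_m=(d_m/b)\mathbb Z$. For large $n$ we have

$$d_m/b\ge(2K+2)\rho_m\qquad\text{for all }m\ge\mu .$$

So there is a closed interval $I_\mu$ of length $\rho_\mu$, lying within $(2K+2)\rho_\mu$ of $\xi\cdot\Pi z$, whose distance from $H_\mu$ is at least $K\rho_\mu$. Since $\rho_{m-1}\ge2d_m$, we can choose successively, for $m>\mu$, intervals

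$$I_m=\zeta_m+[K\rho_m,(K+1)\rho_m]\subseteq I_{m-1},\qquad \zeta_m\in H_m .$$

Let $\zeta$ be their common point and put

$$\ell(t)=z+(\zeta-\xi\cdot\Pi z)\Lambda\xi+tw'.$$

The first two assertions follow, because $\xi\cdot\Pi\ell(t)=\zeta$ and $\operatorname{dist}(\zeta,H_m)\ge K\rho_m$ for $m\ge\mu$.

Parametrize the planar line $\{\xi\cdot y=\zeta\}$ by arc length. For $m>\mu$, the parallel line $\{\xi\cdot y=\zeta_m\}$ is within $(K+1)\rho_m$ of it and carries points of $d_m\mathbb Z^2$ with spacing $bd_m$. Hence $j_m\le K+2$ on a $bd_m$-periodic union of intervals of length $2\rho_m$.

Let $A_m$ be the union of the cells of the grid $bd_{m+1}\mathbb Z$ contained in these intervals. Since $d_m/d_{m+1}$ is an integer, $A_m$ is still $bd_m$-periodic. The grids are nested, so the sets $A_m$ are independent events on each cell of the grid $bd_{\mu+1}\mathbb Z$. The probability of $A_m$ is at least

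$$\frac{2\rho_m-2bd_{m+1}}{bd_m}\ge\frac1{bm}$$

for large $m$. By the second Borel–Cantelli lemma, almost every point belongs to infinitely many $A_m$. At such a point $K\le J\le K+2$. □

The second preparation is a version of Preiss's mean value argument on a broken line [5,11]. It selects a point where the gain in the derivative pays for the square of the oscillation of the difference quotients.

**Lemma 2** *Let $f:X\to\mathbb R$ be $1$-lipschitzian and differentiable at every point of a set $T$. Let $\|e\|\le2$, $|a|\le2$, $p\in X^*$ and $\nu,\omega\ge0$, with $\alpha:=(1+\|p\|)\nu\le1$. Suppose that $s_n\to0^+$ and that $z_n,v_n\in X$ satisfy $\|v_n\|\le\nu$ and*

$$f(z_n+te)-f(z_n)-at=o(s_n+|t|)\quad\text{uniformly for }|t|\le2\sqrt{s_n}, \tag{3}$$

$$|f(z_n+s_nv_n)-f(z_n)-s_np(v_n)|\ge\omega s_n. \tag{4}$$

*Let $\gamma_n:[-s_n,s_n]\to X$ be affine on each half of the interval, possibly with a jump at $0$. Assume that $\gamma_n(t)\in T$ for almost every $t$ and that, uniformly in $t$,*

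$$\gamma_n(t)=z_n+te+(s_n-|t|)v_n+o(s_n). \tag{5}$$

*Then there are $y_n\in T$ on $\gamma_n$ and $w_n\in X$, with $\|w_n-e\|\le\nu+o(1)$, such that the numbers*

$$b_n=f'(y_n)w_n,\qquad R_n=\sup_{0<|t|\le\sqrt{s_n}}|Q(y_n,e,t)-a|$$

*satisfy*

$$\liminf_{n\to\infty}\Big[b_n-a-p(w_n-e)-\frac{R_n^2+(b_n-a)^2}{768}\Big]\ge\frac\omega4-\alpha^2. \tag{6}$$

*Proof* We again omit $n$. By (5), $\gamma'=e\pm v+o(1)$. Define almost everywhere on $[-s,s]$

$$u(t)=f'(\gamma(t))\gamma'(t)-a-p(\gamma'(t)-e),$$

and put $u=0$ elsewhere. Then $|u|\le6$ for large $n$. By (3) and (5), the integrals of $u$ over the two halves are

$$\pm\big(f(z+sv)-f(z)-sp(v)\big)+o(s).$$

Hence $\int u=o(s)$ and, by (4), $\int|u|\ge2\omega s-o(s)$.

Let $u^*(\tau)$ be the supremum of the averages of $|u|$ over the intervals with one endpoint at $\tau$. Each one-sided maximal operator has norm at most $2$ on $L^2(\mathbb R)$ [14], so

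$$\int(u^*)^2\le8\int u^2\le48\int|u|.$$

Since the positive part of $u$ is $u_+=(|u|+u)/2$, we obtain

$$\frac1{2s}\int_{-s}^{s}\Big(u_+-\frac{(u^*)^2}{192}\Big)\ge\frac\omega4-o(1).$$

The integrand is bounded. So, for any given sequence $\kappa=\kappa_n\to0^+$, we can choose $\tau\in[-s,s]$ at distance more than $\kappa s$ from $\{-s,0,s\}$ such that $\gamma(\tau)\in T$, $|u(\tau)|\le u^*(\tau)$ and

$$u_+(\tau)-\frac{u^*(\tau)^2}{192}\ge\frac\omega4-o(1). \tag{7}$$

Along the indices for which $u(\tau)<0$, inequality (7) forces $u^*(\tau)\to0$, hence $u(\tau)\to0$. Thus (7) also holds with $u(\tau)$ in place of $u_+(\tau)$. Put $y=\gamma(\tau)$ and $w=\gamma'(\tau)$. Then

$$u(\tau)=b-a-p(w-e),\qquad |b-a|\le u^*(\tau)+\alpha+o(1).$$

We show that $R$ obeys the same bound. Extend $\gamma$ by $\gamma(t)=z+te$ for $|t|>s$. If $\tau+t$ lies in the same half of $[-s,s]$ as $\tau$, in particular if $|t|\le\kappa s$, then

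$$\|\gamma(\tau+t)-y-te\|\le(\nu+o(1))|t|,$$

$$|f(\gamma(\tau+t))-f(y)-at|\le\big(u^*(\tau)+\|p\|\nu+o(1)\big)|t|.$$

For the remaining $t$ with $|t|\le\sqrt s$, both estimates hold with an additional term $o(s+|t|)$. This term comes from the jumps of $\gamma$ and from (3), and it is uniform in $\tau$ and $t$. If $\kappa_n$ was chosen to tend to zero slowly enough, it is $o(|t|)$ for $|t|>\kappa s$. Therefore $R\le u^*(\tau)+\alpha+o(1)$.

It follows that $R^2+(b-a)^2\le4u^*(\tau)^2+4\alpha^2+o(1)$, and (7) gives (6). □

We can now transfer differentiability from $Z$ to $M$.

**Theorem 1** *Let $U\subseteq X$ be open, and let $f:U\to\mathbb R$ be lipschitzian and differentiable at every point of $Z\cap U$. Let $y_0\in Z\cap U$, and let $\mu\ge3$ be such that $j_m(y_0)>1$ for all $m\ge\mu$. Then, for every unit vector $e_0$ and every $\varepsilon>0$, there is $x\in M\cap E_\mu\cap U$ at which $f$ is differentiable and*

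$$f'(x)e_0\ge f'(y_0)e_0-\varepsilon .$$

*Proof* After extending and rescaling $f$, we may assume that it is $1$-lipschitzian on $X$. We may also assume $\varepsilon\le1/4$.

*Step 1: admissible points.* Let $\varphi_m(y)$ be the supremum of the numbers $K\in(0,m]$ for which some continuous affine function differs from $f$ by at most $\rho_m/K$ on $B(y,K\rho_m)$. Put

$$c_m=\max\{j_m,\varphi_m\}.$$

Thus $c_m(y)$ is large when, at the scale $\rho_m$, either the discs are far from $\Pi y$ or $f$ is almost affine around $y$. The functions $j_m$, $\varphi_m$ and $c_m$ are lipschitzian with constant $1/\rho_m$. If $f$ is differentiable at $y$, then $\varphi_m(y)\to\infty$.

For $k\ge0$ consider the following open condition on $y$.

**Property $(P_{k,m})$** $\quad j_m(y)>2-2^{-k}$ and $c_m(y)>k$.

We shall construct decreasing open sets $U_k$ and increasing integers $m_k$, starting from $U_0=U$ and $m_0=\mu$. They define

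$$T_k=\{y\in Z\cap U_k:\ (P_{k,m})\text{ holds at }y\text{ for all }m\ge m_k\}.$$

Notice that $y_0\in T_0$.

Call $x$ *$k$-stable* if $x\in U_k$, property $(P_{k,m})$ holds at $x$ for all $m\ge m_k$, $J(x)\ge2$ and $c_m(x)\to\infty$. Every point of $T_k$ is $k$-stable. At a $k$-stable point the inequalities hold with a margin independent of $m$. So there is $\kappa>0$ such that

$$m\ge m_k,\quad\|y-x\|\le\kappa\rho_m\quad\Longrightarrow\quad(P_{k,m})\text{ holds at }y. \tag{8}$$

*Step 2: the functionals.* For $i\ge1$ put

$$\sigma_i=2^{-i},\qquad\lambda_i=2^{-i-11},\qquad\eta_i=\varepsilon\lambda_i\sigma_i^2/2 .$$

We shall choose $e_i\in X$, $a_i\in\mathbb R$ and $\delta_i>0$, with $\|e_i\|\le2$ and $|a_i|\le2$. In terms of these data we define, for $0\le k\le\infty$,

$$\Delta_i(y)=\Big(\sup_{0<|t|\le\delta_i}|Q(y,e_i,t)-a_i|-\sigma_i\Big)_+,$$

$$\Theta_k(e)=\frac{\|e-e_0\|^2}{\varepsilon}+\sum_{i=1}^k\lambda_i\|e-e_i\|^2,$$

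$$V_k(y,e,a)=a-\Theta_k(e)-\sum_{i=1}^k\lambda_i\big((a-a_i)^2+\Delta_i(y)^2\big).$$

The functions $\Delta_i$ are lower semicontinuous and bounded by $4$. The functions $\Theta_k$ are differentiable, also for $k=\infty$.

The following comparison will be used twice. Fix $k\le\infty$ and a triple $(x,e,a)$ with $\|e\|\le2$, $|a|\le2$ and

$$\|e-e_i\|+|a-a_i|\le\sigma_i\qquad\text{for all integers }1\le i\le k. \tag{9}$$

Put

$$\beta=1-2\sum_{i=1}^k\lambda_i(a-a_i)\ge\frac12,\qquad p=\frac{\Theta_k'(e)}{\beta}, \tag{10}$$

$$r(\nu)=\sup_{\|w\|\le2\nu}|\Theta_k(e+w)-\Theta_k(e)-\Theta_k'(e)w|.$$

Then $r(0)=0$ and $r(\nu)=o(\nu)$. Suppose that Lemma 2 is applied with these $e,a,p$ and with $\|z_n-x\|=O(s_n)$. We claim that

$$\liminf_{n\to\infty}V_k(y_n,w_n,b_n)\ge V_k(x,e,a)+\beta\Big(\frac\omega4-\alpha^2\Big)-r(\nu). \tag{11}$$

Indeed, for $|t|\le\sqrt{s_n}$ inequality (9) gives $|Q(y_n,e_i,t)-a_i|\le R_n+\sigma_i$. For $|t|>\sqrt{s_n}$ we have $Q(y_n,e_i,t)=Q(x,e_i,t)+O(\sqrt{s_n})$, because $\|y_n-x\|=O(s_n)$. Hence, uniformly in $i$,

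$$\Delta_i(y_n)\le\max\{R_n,\ \Delta_i(x)+o(1)\},\qquad\text{so}\qquad\Delta_i(y_n)^2\le\Delta_i(x)^2+R_n^2+o(1).$$

Expanding the other terms of $V_k$, we find

$$V_k(y_n,w_n,b_n)-V_k(x,e,a)\ge\beta\big(b_n-a-p(w_n-e)\big)-2^{-11}\big(R_n^2+(b_n-a)^2\big)-r(\nu)-o(1).$$

Since $2^{-11}\le\beta/768$, inequality (11) follows from (6).

*Step 3: the construction.* Let

$$S_k=\sup\{V_k(y,e,f'(y)e):\ y\in T_k,\ e\in X\}.$$

The number $S_0$ is finite and $S_0\ge f'(y_0)e_0\ge-1$. We shall ensure that

$$T_i\subseteq T_{i-1},\qquad S_{i-1}-\eta_i<S_i\le S_{i-1}\qquad(i\ge1). \tag{12}$$

Suppose that the construction has been carried out up to the index $k\ge0$. Call $(y,e,a)$ *$k$-good* if $y\in T_k$, $a=f'(y)e$ and $V_k(y,e,a)>S_k-\eta_{k+1}$. For such a triple and $1\le i\le k$,

$$V_{i-1}(y,e,a)-V_i(y,e,a)\le S_{i-1}-V_k(y,e,a)<\eta_i+\dots+\eta_{k+1}\le\lambda_i\sigma_i^2/4 .$$

Consequently

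$$\|e-e_i\|\le\sigma_i/2,\qquad|a-a_i|\le\sigma_i/2,\qquad\Delta_i(y)\le\sigma_i/2. \tag{13}$$

Moreover $-2<V_0(y,e,a)\le1+\|e-e_0\|-4\|e-e_0\|^2$, whence $\|e-e_0\|<1$. So every $k$-good triple satisfies $\|e\|\le2$, $|a|\le2$ and (9).

We claim that *there is a $k$-good triple whose point $y$ satisfies $j_n(y)<4$ for some $n\ge m_k$.*

Start from any $k$-good triple $(x,e,a)$. Since $J(x)<\infty$, we can let $n$ run through an infinite set on which $j_n(x)$ is bounded. For large $n$ choose $z_n$ with

$$j_n(z_n)=3,\qquad\|z_n-x\|=O(\rho_n),$$

and put $s_n=\rho_n/4$ and $v_n=0$. Apply Lemma 1 to the point $z_n$ and the direction $e$, with $\mu_n=n+1$ and $K=k+5$. Let $\gamma_n$ be the restriction of $\ell_n$ to $[-s_n,s_n]$.

Then (5) holds, and (4) holds with $\nu=\omega=0$. Condition (3) holds because $f$ is differentiable at $x$. For large $n$ every point $y$ of $\gamma_n$ lies in $U_k$ and has $(P_{k,m})$ for all $m\ge m_k$:

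- for $m>n$, by Lemma 1;
- for $m=n$, because $2<j_n(y)<4$ and $\varphi_n(y)\ge\varphi_n(x)-O(1)\to\infty$;
- for $m_k\le m<n$, by (8), because $\|y-x\|=o(\rho_{n-1})$.

Thus almost every point of $\gamma_n$ belongs to $T_k$. By Lemma 2 and (11), the triple $(y_n,w_n,b_n)$ is $k$-good for large $n$. This proves the claim.

Let $(x_{k+1},e_{k+1},a_{k+1})$ and $n_{k+1}\ge m_k$ be given by the claim. The function $f$ is differentiable at $x_{k+1}$ and $J(x_{k+1})>4$. So we can choose:

- $\delta_{k+1}>0$ such that $\Delta_{k+1}(x_{k+1})=0$;
- $m_{k+1}>n_{k+1}$ such that $(P_{k+1,m})$ holds at $x_{k+1}$ for all $m\ge m_{k+1}$;
- an open ball $U_{k+1}$ centred at $x_{k+1}$, of radius less than $2^{-k}$ and with closure in $U_k$, on which $j_{n_{k+1}}<4$ and $(P_{k,m})$ holds for $m_k\le m<m_{k+1}$.

Then $x_{k+1}\in T_{k+1}\subseteq T_k$. Also $V_{k+1}\le V_k$, with equality at the chosen triple. This gives (12) for $i=k+1$.

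*Step 4: the limit.* The points $x_k$ converge to a point $x\in\bigcap_kU_k$. By (13), $e_k\to e$ and $a_k\to a$, and the limit triple satisfies (13) for every $i$. In particular it satisfies (9) with $k=\infty$, and

$$|Q(x,e,t)-a|\le3\sigma_i\qquad\text{for }0<|t|\le\delta_i .$$

Hence

$$f(x+te)-f(x)-at=o(|t|)\qquad(t\to0). \tag{14}$$

Property $(P_{k,m})$ holds at $x$ for $m_k\le m<m_{k+1}$, and $j_{n_k}(x)<4$ for all $k\ge1$. So $x$ is $k$-stable for every $k$, and $2\le J(x)\le4$. It follows that $x\in M\cap E_\mu\cap U$.

Let $S_\infty=\lim S_k$. For $l>k$ we have $V_k(x_l,e_l,a_l)>S_{l-1}-\eta_l$. By upper semicontinuity $V_k(x,e,a)\ge S_\infty$ for every $k$, and therefore

$$V_\infty(x,e,a)\ge S_\infty. \tag{15}$$

*Step 5: differentiability at $x$.* Define $\beta$ and $p$ by (10) with $k=\infty$. Suppose that $p$ is not the derivative of $f$ at $x$. Then there are $\theta>0$ and nonzero vectors $h_n\to0$ with

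$$|f(x+h_n)-f(x)-p(h_n)|\ge\theta\|h_n\|. \tag{16}$$

We first show that, after changing $\theta$ and $(h_n)$, we may assume that there are integers $\mu_n\to\infty$ with $\rho_{\mu_n}=o(\|h_n\|)$ for which one of the following holds:

(a) $\|h_n\|=o(\rho_{\mu_n-1})$;

(b) $\|h_n\|=O(\rho_{\mu_n-1})$ and $j_{\mu_n-1}(x)\to\infty$.

If $\min_m|\log(\|h_n\|/\rho_m)|\to\infty$ along a subsequence, take for $\mu_n$ the first index $m$ with $\rho_m<\|h_n\|$. This gives (a).

Otherwise there are $l_n\to\infty$ such that $\|h_n\|/\rho_{l_n}$ stays between two positive constants. Since $c_m(x)\to\infty$, along a subsequence either $j_{l_n}(x)\to\infty$ or $\varphi_{l_n}(x)\to\infty$. In the first case (b) holds with $\mu_n=l_n+1$.

In the second case, $f$ differs by $o(\|h_n\|)$ from an affine function on $B(x,\varphi_{l_n}(x)\rho_{l_n}/2)$. Choose $L_n\to\infty$ with $L_n=o(\varphi_{l_n}(x))$. Then

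$$f(x+L_nh_n)-f(x)=L_n\big(f(x+h_n)-f(x)\big)+o(L_n\|h_n\|),$$

so the vectors $L_nh_n$ satisfy (16) with $\theta/2$ for large $n$. Since $\varphi_m\le m$, we have $L_n\|h_n\|=o(d_{l_n})=o(\rho_{l_n-1})$. Thus these vectors satisfy (a) with $\mu_n=l_n$. The reduction is complete.

Fix $\nu>0$ so small that $\alpha=(1+\|p\|)\nu\le1$ and

$$\chi:=\beta\Big(\frac{\theta\nu}4-\alpha^2\Big)-r(\nu)>0 .$$

Put $z_n=x$, $s_n=\|h_n\|/\nu$ and $v_n=h_n/s_n$. Conditions (3) and (4), with $\omega=\theta\nu$, follow from (14) and (16).

Now fix any integer $k\ge0$. Apply Lemma 1, with $K=k+5$, to the two lines through $x+h_n$ with directions $e+v_n$ and $e-v_n$. Let $\gamma_n$ follow the first resulting line on $[-s_n,0)$ and the second on $[0,s_n]$. Then (5) holds, because $\rho_{\mu_n}=o(s_n)$.

Every point $y$ of $\gamma_n$ satisfies $\|y-x\|=O(\|h_n\|)$. For large $n$ it lies in $U_k$ and has $(P_{k,m})$ for all $m\ge m_k$:

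- for $m\ge\mu_n$, by Lemma 1;
- for $m_k\le m\le\mu_n-2$, and for $m=\mu_n-1$ in case (a), by (8);
- for $m=\mu_n-1$ in case (b), because $j_m(y)\ge j_m(x)-O(1)\to\infty$.

So Lemma 2 applies with $T=T_k$. Using $V_k\ge V_\infty$, then (11) for $V_\infty$, and finally (15), we get

$$S_k\ge\liminf_{n\to\infty}V_\infty(y_n,w_n,b_n)\ge S_\infty+\chi .$$

Since $\chi$ does not depend on $k$, this contradicts $S_k\to S_\infty$. Hence $f$ is differentiable at $x$.

By (14), $a=f'(x)e$. From (12) and (15) we conclude that

$$f'(x)e_0\ge a-\|e-e_0\|\ge V_0(x,e,a)-\frac\varepsilon4\ge S_0-2\eta_1-\frac\varepsilon4\ge f'(y_0)e_0-\varepsilon .\qquad\square$$

**Theorem 2** *Let $U\subseteq X$ be open, and let $f:U\to\mathbb R$ be lipschitzian and differentiable at every point of $Z\cap U$. For every nondegenerate segment $[x_1,x_2]\subseteq U$ and every $\varepsilon>0$ there is $x_0\in M\cap U$ at which $f$ is differentiable and*

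$$f(x_2)-f(x_1)\le f'(x_0)(x_2-x_1)+\varepsilon .$$

*Proof* Apply Lemma 1 with $z_n=x_1$, $w_n=x_2-x_1$, $\mu_n=n$ and $K=5$. For large $n$ the segment $\ell_n([0,1])$ lies in $U$, and almost all its points belong to $Z$. Since $f\circ\ell_n$ is absolutely continuous on $[0,1]$, one of these points $y_0$ satisfies

$$f'(y_0)\big(\ell_n(1)-\ell_n(0)\big)\ge f(\ell_n(1))-f(\ell_n(0)).$$

For large $n$ this gives $f'(y_0)(x_2-x_1)\ge f(x_2)-f(x_1)-\varepsilon/2$. It remains to apply Theorem 1 with $e_0=(x_2-x_1)/\|x_2-x_1\|$ and tolerance $\varepsilon/(2\|x_2-x_1\|)$. □

Differentiability on $Z$ cannot be weakened to lower $\mathcal C$-semidifferentiability, since the function $g$ of Example 2 is differentiable at no point of $M$.

## 3 Some applications

We now return to the question of the introduction. The first part of the next result assumes no regularity of $f$, not even continuity.

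**Theorem 3** *Let $X$ be a Banach space of dimension at least two with a Fréchet differentiable norm, and let $g$ be the lipschitzian, lower $\mathcal C$-semidifferentiable function of Example 2.*

*(i) The $\sigma$-porous $G_{\delta\sigma}$ set $M\subseteq N(g)$ is not the nondifferentiability set of any real function. More precisely, if $U$ is a nonempty open set and $f:U\to\mathbb R$ is differentiable at every point of $U\setminus M$, then $f$ is differentiable at some point of $U\cap M$.*

*(ii) For all large $\mu$, the porous $G_\delta$ set $E_\mu\subseteq N(g)$ is not the nondifferentiability set of any locally lipschitzian real function on $X$.*

*Proof* (i) Let $C_k$ be the set of $x\in U$ such that $|f(y)-f(x)|\le k\|y-x\|$ for all $y\in U$ with $\|y-x\|<1/k$. These sets cover $U\setminus M$, and $M$ is meagre by (2). By Baire's theorem some $C_k$ is dense in an open ball $B\subseteq U$ of diameter less than $1/k$. For $y,y'\in B$ and $x\in C_k\cap B$,

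$$|f(y)-f(y')|\le k\|y-x\|+k\|y'-x\|.$$

Letting $x\to y$, we see that $f$ is lipschitzian on $B$. Since $Z\cap M=\emptyset$, Theorem 2 applies on $B$ and gives the required point.

(ii) By Lemma 1 there is a point $y_0\in Z$. Let $\mu\ge3$ be such that $j_m(y_0)>1$ for all $m\ge\mu$. Suppose that $f$ is locally lipschitzian and $N(f)=E_\mu$. Then $f$ is differentiable on $Z$. Theorem 1, applied on a small ball around $y_0$, gives a differentiability point in $E_\mu$, a contradiction. □

**Theorem 4** *Let $X$ be as in Theorem 3. No class of real functions on $X$ which contains $g$ has a Zahorski-type description. In particular this holds for the class of all functions, for the continuous functions, for the lipschitzian functions, and for the lower $G$-semidifferentiable functions, lipschitzian or not, with either of the two sets $G$ of Example 1.*

*Proof* Suppose that $\mathcal A$ and $\mathcal I$ give such a description, and write $N(g)=A\cup B$ with $A\in\mathcal A$ and $B\in\mathcal I$. By (2), $A$ is a meagre $G_\delta$ set, hence nowhere dense. Choose an open ball $U$ disjoint from $A$.

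Then $M\cap U$ is a $G_{\delta\sigma}$ subset of $B$, so it belongs to $\mathcal I$. Therefore $M\cap U=N(f)$ for some function $f$ of the class. This contradicts Theorem 3(i). □

The restriction on the dimension is necessary, by Zahorski's theorem. Our last result shows that, in $\mathbb R^n$, the $G_\delta$ set of Theorem 3(ii) cannot be replaced by an $F_\sigma$ set. It uses only a standard smoothing argument.

**Theorem 5** *Let $f:\mathbb R^n\to\mathbb R$ be lipschitzian and let $H\subseteq\mathbb R^n$ be an $F_\sigma$ set. There is a lipschitzian function $h$ with $N(h)=N(f)\cap H$. If $f$ is lower $\mathcal C$-semidifferentiable, so is $h$.*

*Proof* We may assume that $H=\bigcup_{k\ge1}H_k$ with $H_k$ closed and nonempty. Let $L$ be a Lipschitz constant of $f$.

Fix $k$, and take a locally finite smooth partition of unity $(\pi_i)_{i\ge1}$ on $\mathbb R^n\setminus H_k$ with compact supports. Choose mollifications $f_i$ of $f$ such that

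$$|f_i-f|\,(1+\|\nabla\pi_i\|)\le2^{-i}\min\{1,\operatorname{dist}(\cdot,H_k)^2\}\qquad\text{on }\operatorname{supp}\pi_i .$$

Put $h_k=\sum_i\pi_if_i$ outside $H_k$ and $h_k=f$ on $H_k$. Then $|h_k-f|\le\operatorname{dist}(\cdot,H_k)^2$. Outside $H_k$ the function $h_k$ is smooth, and $\sum_i\nabla\pi_i=0$ gives $\|\nabla h_k\|\le L+1$. Hence $h_k$ is lipschitzian with constant $L+1$.

Let $h=\sum_k2^{-k}h_k$ and fix $x$. The terms with $x\notin H_k$ add up to a function differentiable at $x$. The other terms add up to $cf+O(\|\cdot-x\|^2)$, where

$$c=\sum_{k:\,x\in H_k}2^{-k}.$$

Since $c>0$ exactly when $x\in H$, we get $N(h)=N(f)\cap H$. The same decomposition shows that $h$ has a Fréchet subgradient wherever $f$ has one, and Example 1 gives the last assertion. □
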